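# A Short Convergence Proof for the Bello Cruz–Iusem Method for Monotone Variational Inequalities in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bello Cruz and Iusem proved that their extragradient method converges strongly to the solution nearest to the starting point, provided that a solution exists and the operator is point-to-point, maximal monotone and uniformly continuous on bounded sets. We give a short, elementary proof of this theorem. The usual argument first shows that every weak cluster point is a solution. We obtain strong convergence first, from a single weak cluster point, and optimality then follows by continuity. Neither the theory of maximal monotone operators nor Minty's lemma is needed.

**Keywords:** Armijo-type search, Extragradient method, Haugazeau's method, Monotone variational inequalities, Strong convergence.

**Mathematics Subject Classification (2020):** 47J20, 49J40, 65K15.

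## 1 Introduction

Throughout the paper, $\mathcal H$ is a real Hilbert space, $C\subseteq\mathcal H$ is nonempty, closed and convex, and $T:C\to\mathcal H$ is an operator. The variational inequality problem VIP$(T,C)$ asks for a point $x^*\in C$ such that

$$\langle T(x^*),z-x^*\rangle\ge 0\qquad\forall\,z\in C.$$

We write $S$ for the set of such points.

The classical direct method for monotone $T$ is Korpelevich's extragradient method [9]. Iusem and Svaiter [7] equipped it with an Armijo-type search that requires no Lipschitz constant. Bello Cruz and Iusem [4] combined this search with a projection of the starting point $x^0$ onto the intersection of $C$ and two halfspaces. That device goes back to Haugazeau [6], and Solodov and Svaiter [13] had applied it to the proximal point method. The main result of [4], its Theorem 2, states that the iterates converge strongly to the point of $S$ nearest to $x^0$, if $S\neq\emptyset$ and $T$ is point-to-point, maximal monotone and uniformly continuous on bounded sets.

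The proof in [4] has three stages.

1. The residuals are shown to become small, with two cases according to whether the stepsizes tend to zero.
2. Weak cluster points are shown to be solutions, using Rockafellar's theorem [12] that the sum of $T$ and the normal cone operator of $C$ is maximal monotone.
3. Every weakly convergent subsequence is shown to converge strongly to the projection of $x^0$ onto the closed convex set $S$.

The simplest route that we know from the literature keeps this plan. In the second stage, Rockafellar's theorem can be replaced by Minty's lemma [11], which identifies $S$ with the solution set of the dual problem; see e.g. [8] for a related method. The third stage can be carried out as in the weak-to-strong principle of Bauschke and Combettes [2]. A concise proof of this principle is given in [1, Proposition 2.1], and a recent extension in [10, Theorem 3.1]. Both require every weak cluster point to lie in the target set.

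We reverse the order of the last two stages. Take one weakly convergent subsequence along which the residuals tend to zero. By monotonicity, its weak limit lies in every halfspace that the algorithm generates. This already forces the whole sequence to converge strongly, and the limit is then a solution because $T$ is continuous.

Thus we need neither Rockafellar's theorem nor Minty's lemma. We never examine other cluster points, and we do not use closedness or convexity of $S$. Since one subsequence suffices, the first stage also reduces to a single argument without cases. The only results quoted are the textbook facts in Lemma 1. We assume only that $T$ is monotone on $C$ and uniformly continuous on bounded subsets of $C$, which covers the setting of [4].

The individual estimates are known, and our contribution is the shorter route through them. Inequality (8) and the induction in Proposition 1(ii) are standard for Haugazeau-type methods [2, 4, 13]. The estimates for the search come from [4, 7], and (10) is essentially the form used in [5]. Passing to a weak limit by monotonicity, as in (12), is the first half of Minty's classical argument.

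The closest precedents for the route itself concern methods that retain all earlier cuts. For shrinking projection methods, introduced in [14], the sets are nested, and proving convergence before optimality is a familiar device. Burachik and Díaz Millán [5, Theorems 4.10 and 4.11], working in $\mathbb R^n$ without monotonicity, use the fact that cluster points satisfy all the retained cuts. The method of [4] discards its earlier cuts, and monotonicity recovers them in the limit.

## 2 Preliminary results

The following assumptions are in force from now on.

**(A1)** $T$ is monotone: $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in C$.

**(A2)** $T$ is uniformly continuous on each bounded subset of $C$.

We use three basic facts about Hilbert spaces.

**Lemma 1.** *Let $K\subseteq\mathcal H$ be nonempty, closed and convex.*

*i) Each $x\in\mathcal H$ has a unique nearest point $P_K(x)$ in $K$, and $\langle x-P_K(x),z-P_K(x)\rangle\le0$ for all $z\in K$.*

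*ii) Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.*

*iii) The limit of a weakly convergent sequence of points of $K$ belongs to $K$.*

*Proof.* See Chapters 2 and 3 of [3]. □

The next fact is also well known.

**Lemma 2.** *$T$ is bounded on each bounded set $B\subseteq C$.*

*Proof.* Passing to the convex hull, we may assume that $B$ is convex. By (A2), there is $\eta>0$ such that $\|T(x)-T(y)\|\le1$ whenever $x,y\in B$ and $\|x-y\|\le\eta$. Fix an integer $n>\operatorname{diam}(B)/\eta$. Dividing the segment from $x$ to $y$ into $n$ equal parts gives $\|T(x)-T(y)\|\le n$ for all $x,y\in B$. □

## 3 The extragradient method of Bello Cruz and Iusem

Fix $\delta\in(0,1)$, numbers $0<\hat\beta\le\tilde\beta$, and a sequence $\{\beta_k\}\subseteq[\hat\beta,\tilde\beta]$. The following is Algorithm A of [4], written in terms of the residual $d^k$.

**Algorithm A**

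**Initialization step.** Choose $x^0\in C$.

**Iterative step.** Given $x^k$, compute

$$d^k:=x^k-P_C\big(x^k-\beta_kT(x^k)\big).\tag{1}$$

Stop if $d^k=0$. Otherwise, let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

$$\beta_k\langle T(x^k-\alpha d^k),d^k\rangle\ge\delta\|d^k\|^2.\tag{2}$$

Put $y^k:=x^k-\alpha_kd^k$ and

$$H_k:=\{z\in\mathcal H:\langle T(y^k),z-y^k\rangle\le0\},\tag{3}$$

$$W_k:=\{z\in\mathcal H:\langle x^0-x^k,z-x^k\rangle\le0\},\tag{4}$$

$$x^{k+1}:=P_{C\cap H_k\cap W_k}(x^0).\tag{5}$$

Both $x^k$ and $x^k-d^k$ lie in $C$. Hence so does $x^k-\alpha d^k$ for every $\alpha\in[0,1]$, and in particular $y^k\in C$.

### 3.1 Convergence analysis

We begin with the inequalities on which the analysis rests. By (1) and Lemma 1(i), we have $\langle d^k-\beta_kT(x^k),\,z-x^k+d^k\rangle\le0$ for all $z\in C$. Equivalently,

$$\beta_k\langle T(x^k),x^k-z\rangle+\|d^k\|^2\le\langle\beta_kT(x^k)+x^k-z,\,d^k\rangle\qquad\forall\,z\in C.\tag{6}$$

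The choice $z=x^k$ gives

$$\|d^k\|^2\le\beta_k\langle T(x^k),d^k\rangle.\tag{7}$$

Let $r_k:=\|x^k-x^0\|$. Expanding $\|(z-x^k)+(x^k-x^0)\|^2$ and using (4), we get

$$\|z-x^k\|^2\le\|z-x^0\|^2-r_k^2\qquad\forall\,z\in W_k.\tag{8}$$

This applies to $z=x^{k+1}$, so that

$$\|x^{k+1}-x^k\|^2\le r_{k+1}^2-r_k^2.\tag{9}$$

In particular, $\{r_k\}$ is nondecreasing.

Our first proposition shows that the steps can be carried out when the problem has a solution.

**Proposition 1.** *Suppose that $x^0,\dots,x^k$ have been generated.*

*i) If $d^k\ne0$, then $\alpha_k$ exists and $S\subseteq H_k$.*

*ii) $S\subseteq C\cap\bigcap_{j<k}H_j\subseteq W_k$.*

*iii) If $d^k\neq0$ and $S\ne\emptyset$, then $x^{k+1}$ is well defined.*

*Proof.* i) As $\alpha\to0$, the left side of (2) tends to $\beta_k\langle T(x^k),d^k\rangle$, which exceeds $\delta\|d^k\|^2$ by (7). So $\alpha_k$ exists. For $z\in S$, (A1) gives $\langle T(y^k),z-y^k\rangle\le\langle T(z),z-y^k\rangle\le0$.

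ii) The first inclusion follows from (i). The second follows by induction, because $W_0=\mathcal H$, and $C\cap H_j\cap W_j\subseteq W_{j+1}$ for $j<k$ by (5) and Lemma 1(i).

iii) By (i) and (ii), the closed convex set in (5) contains $S$. □

The search enters the rest of the analysis only through the next result.

**Proposition 2.** *If Algorithm A generates an infinite bounded sequence $\{x^k\}$, then $\liminf_{k\to\infty}\|d^k\|=0$.*

*Proof.* The sequence $\{r_k\}$ converges, so $\|x^{k+1}-x^k\|\to0$ by (9). By (7), $\|d^k\|\le\tilde\beta\|T(x^k)\|$, so $\{d^k\}$ is bounded by Lemma 2. Thus the points $x^k-\alpha d^k$, with $k\ge0$ and $\alpha\in[0,1]$, form a bounded subset of $C$. On this set $T$ is bounded and uniformly continuous. In particular, $\{T(y^k)\}$ is bounded.

Suppose that the assertion fails. Since no $d^k$ vanishes, there is $\varepsilon>0$ with $\|d^k\|\ge\varepsilon$ for all $k$. By uniform continuity and boundedness of $\{d^k\}$, there is a single $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that

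$$\tilde\beta\,\|T(x^k-\alpha d^k)-T(x^k)\|\le(1-\delta)\varepsilon\qquad\forall\,k.$$

Together with (7), this gives

$$\beta_k\langle T(x^k-\alpha d^k),d^k\rangle\ge\|d^k\|^2-(1-\delta)\varepsilon\|d^k\|\ge\delta\|d^k\|^2.$$

Hence $\alpha_k\ge\alpha$ for all $k$. Using (2) and then $x^{k+1}\in H_k$, we obtain

$$0<\frac{\alpha\delta\varepsilon^2}{\tilde\beta}\le\alpha_k\langle T(y^k),d^k\rangle=\langle T(y^k),x^k-y^k\rangle\le\langle T(y^k),x^k-x^{k+1}\rangle.\tag{10}$$

The right side tends to zero, a contradiction. □

We come to the central step, in which strong convergence is proved before optimality.

**Theorem 1.** *Assume (A1) and (A2). If Algorithm A generates an infinite bounded sequence $\{x^k\}$, then $\{x^k\}$ converges strongly to a point of $S$.*

*Proof.* Let $r:=\lim_k r_k=\sup_k r_k$. By Proposition 2 and Lemma 1(ii), there is an infinite set of indices $I$ along which $\|d^k\|\to0$ and $x^k$ converges weakly to some $\bar x$. Lemma 1(iii), applied to $C$ and to a closed ball, gives $\bar x\in C$ and $\|\bar x-x^0\|\le r$. Since $\{x^k\}$ and $\{T(x^k)\}$ are bounded and $\beta_k\ge\hat\beta$, dividing (6) by $\beta_k$ yields

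$$\limsup_{k\in I}\,\langle T(x^k),x^k-z\rangle\le0\qquad\forall\,z\in C.\tag{11}$$

Fix any $j\ge0$. By (A1) and (11) with $z=y^j$,

$$\langle T(y^j),\bar x-y^j\rangle=\lim_{k\in I}\,\langle T(y^j),x^k-y^j\rangle\le\limsup_{k\in I}\,\langle T(x^k),x^k-y^j\rangle\le0.\tag{12}$$

So $\bar x$ lies in every $H_j$, and therefore in every $W_k$ by Proposition 1(ii). Now (8) gives

$$\|\bar x-x^k\|^2\le r^2-r_k^2\qquad\forall\,k\ge0,$$

and the whole sequence converges strongly to $\bar x$.

By continuity of $T$, (11) now reads $\langle T(\bar x),\bar x-z\rangle\le0$ for all $z\in C$. That is, $\bar x\in S$. □

The next consequence recovers the description of the unsolvable case in [4, Theorem 1].

**Corollary 1.** *Assume (A1) and (A2). If $S=\emptyset$ and Algorithm A generates an infinite sequence, then $\|x^k\|\to\infty$.*

*Proof.* The sequence $\{r_k\}$ is nondecreasing, and it is unbounded by Theorem 1. □

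We conclude with the main theorem of [4], including the case of finite termination.

**Theorem 2.** *Assume (A1), (A2) and $S\ne\emptyset$. Then $S$ has a unique point $P_S(x^0)$ nearest to $x^0$. Algorithm A is well defined, and it either stops at $P_S(x^0)$ or generates a sequence converging strongly to $P_S(x^0)$.*

*Proof.* By Proposition 1, the algorithm is well defined and $S\subseteq W_k$ for every iterate $x^k$. So (8) gives

$$\|z-x^k\|^2+\|x^k-x^0\|^2\le\|z-x^0\|^2\qquad\forall\,z\in S.\tag{13}$$

If the algorithm stops, its last iterate $x^*$ belongs to $S$, by (6) with $d^k=0$. Otherwise $\{x^k\}$ is bounded by (13), and it converges strongly to some $x^*\in S$ by Theorem 1. In either case, (13) holds with $x^*$ in place of $x^k$. Hence every other point of $S$ is strictly farther from $x^0$ than $x^*$ is, which means that $x^*=P_S(x^0)$. □
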